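# The Order of Updates in Geometric Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric policy iteration (GPI) solves a Markov decision process (MDP) by moving, one state at a time, to the upper endpoint of a line segment of the value function polytope. Its only freedom is the order of the states. We show that this freedom can remove the polynomial dependence on the horizon. For every MDP with $n$ states and every initial policy, some order reduces the error by a factor $\varepsilon$ in $\big(n\log\frac{2}{\varepsilon(1-\gamma)}\big)^{O(\log n)}$ updates. The bound does not depend on the number of actions, which may be infinite. For finite action sets we also give a quasi-polynomial bound that is independent of the discount factor and extends to turn-based stochastic games. Such orders must skip states. We construct MDPs on which GPI needs $2^{\Omega(\sqrt n)}$ sweeps, even if the order of every sweep is chosen anew with full knowledge of the instance.

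## 1 Introduction

Policy iteration is the standard exact method for discounted Markov decision processes (MDPs). Its variants differ in which states they update and which actions they install there. This paper asks how much can be gained from the first choice when the second is greedy.

The question has a clean geometric form. The values of all policies form a possibly non-convex polytope, and the policies that differ in one state are mapped to a line segment [3]. **Geometric policy iteration** (GPI), introduced by Wu and De Loera [19], picks a state and jumps to the upper endpoint of its segment. Its basic version sweeps through all states. Its **asynchronous** version allows any order, and [19] suggests that this may avoid wasting updates on unproductive states.

Let $n$ be the number of states and $H=1/(1-\gamma)$ the horizon. A sweep is at least as good as a step of value iteration, so $O(nH\log(1/\varepsilon))$ updates reduce the error by a factor $\varepsilon$. The bounds for exact termination also grow at least linearly in $H$ [8, 18, 19, 20], which is exponential in the length of $\gamma$. It is not clear that any order does better. Even a scheduler that knows an optimal action cannot install it while another action looks better.

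Our main result is that a much better order always exists. From every policy, some sequence of
$$\big(n\log(2H/\varepsilon)\big)^{O(\log n)}$$
updates reduces the error by a factor $\varepsilon$ (Theorem 1). The action sets only need to be compact. The result therefore covers factored actions and the confidence polytopes of optimistic model-based learning [10], where there are exponentially many actions and bounds that count them are exponential too. The proof shows that once the values have risen far enough, most states must be visited with probability close to one. A small advantage at such a state then produces a large gain.

For $m$ state-action pairs we add the bound $m^{O(\log n)}$, which holds for every discount factor. It also holds for turn-based stochastic games in which both players make GPI updates (Theorem 2).

Finally, we prove that the sweeping version cannot achieve these bounds. On one family of MDPs, every sequence of sweeps has length $2^{\Omega(\sqrt n)}$ (Theorem 3). This includes cyclic orders, random reshuffling and all adaptive ways of ordering a sweep.

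Our upper bounds count updates, not the work needed to choose them. We do not obtain a polynomial bound, and we leave open whether one holds.

### 1.1 Related Work

Exponential lower bounds are known for many specific rules [4, 6, 7, 9, 14], for classes of ranking-based rules [5], and for Howard's rule on deterministic MDPs [21]. Closest to Theorem 3 is the bound of Avis and Friedmann [1] for a round-robin rule, in which the cyclic order is chosen together with the instance. In our theorem the orders are chosen after the instance. Our construction uses a counter in the style of Melekopoglou and Condon [14], and the idea of Friedmann [7] and Fearnley [6] of hiding a gain in a cycle that is reset before it closes.

On the positive side, Kalai and Kleitman [12] and Kalai [11] bounded the lengths of paths and monotone paths on polyhedra quasi-polynomially in the number of facets; see [13] for a recent refinement. Theorem 2 is an adaptation of Kalai's argument. Theorem 1 needs a different argument, because it has no facets to count. For general polytopes, dimension and bit length alone allow exponential monotone diameter [2]. Our halving phases are in the spirit of Radzik's analysis of Newton's method [17], and the use of the fact that large sets intersect recalls Parys's algorithm for parity games [15].

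Strongly polynomial algorithms for linear programming have recently been announced [22]. They solve explicitly given MDPs, but do not produce sequences of greedy policy updates.

## 2 Preliminaries

An MDP has a set $S$ of $n$ states. Each state $s$ has a nonempty compact set of actions $a=(r_a,p_a)$, where $r_a\in\mathbb R$, $p_a\in\mathbb R^S_{\ge0}$ and $\sum_u p_a(u)\le\gamma<1$. The discount is absorbed in $p_a$, and the missing mass is the probability of stopping. Policies are deterministic and stationary. The value of $\pi$ solves $V^\pi=r^\pi+P^\pi V^\pi$, and $V^*$ is the optimal value. Vector inequalities are coordinatewise and norms are maximum norms. We use the standard theory of discounted MDPs [16].

The **advantage** of an action $a$ at $s$ is $r_a+p_a\cdot V^\pi-V^\pi(s)$. If $\pi'$ is obtained by switching $s$ to $a$, then $V^{\pi'}-V^\pi$ equals this advantage times column $s$ of $(I-P^{\pi'})^{-1}$. Hence all values move in the same direction.

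A **GPI update** at $s$ installs an action that maximizes $V^{\pi'}(s)$. The result is optimal among the policies that agree with $\pi$ outside $s$. Our upper bounds hold however ties are broken. A **sweep** updates every state once, in any order.

We write $h^\pi(v,z)$ for the probability that the chain of $\pi$, started at $v$, visits $z$ before it stops, with $h^\pi(z,z)=1$.

### 2.1 Blocks of States

A **block** is a set $B\subseteq S$. Run a policy $\sigma$ from $v$ until it stops or is outside $B$. Let $R$ be the expected reward and $\nu$ the subprobability distribution of the exit state. Define
$$(T_BV)(v)=\max_\sigma\,(R+\nu\cdot V),\qquad a_B(V)=T_BV-V.$$
We call $a_B(V)$ the **block advantage**. The vector $T_BV$ equals $V$ outside $B$ and satisfies the Bellman optimality equation in $B$. Thus $T_CT_BV=T_BV$ for $C\subseteq B$. Also, for $c\ge0$,
$$U\le V+c\ \text{ outside } B\quad\Longrightarrow\quad T_BU\le T_BV+c. \tag{1}$$

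Let $V^{\pi,B}$ be the optimal value among the policies that agree with $\pi$ outside $B$. This fixes the actions outside $B$, whereas $T_B$ fixes the values there.

**Lemma 1.** *Let $V=V^\pi$.*

1. *If $C\subseteq B$, then $0\le a_C(V)\le a_B(V)$.*
2. *If $t\ge0$ and $C=\{s:a_B(V)(s)>t\}$, then $a_C(V)\ge a_B(V)-t$.*
3. *The gain $G=V^{\pi,B}-V$ satisfies $G\ge a_B(V)$, and $G(v)\ge h^\pi(v,z)G(z)$ for all $v,z$.*

*Proof.* Taking $\sigma=\pi$ shows that block advantages at $V$ are nonnegative. Then $T_BV=T_CT_BV\ge T_CV$, which proves the first part.

For the second part, $C\subseteq B$ and $T_BV\le V+t$ outside $C$. Apply (1) to the block $C$.

For the third part, $V^{\pi,B}=T_BV^{\pi,B}\ge T_BV$. Moreover $V^{\pi,B}\ge r^\pi+P^\pi V^{\pi,B}$, so $G\ge P^\pi G$. Thus $G$ is a nonnegative supermartingale along the chain of $\pi$. Stop it at $z$. ∎

An **$\eta$-solve** of $B$ is a sequence of GPI updates in $B$ that ends at a value at least $V^{\pi,B}-\eta$. This is a task on $|B|$ states. Indeed, fix $\pi$ outside $B$ and observe the process only in $B$. This gives an MDP on $B$ with compact action sets, row sums at most $\gamma$, and the same values and GPI updates on $B$. The error outside $B$ is at most the largest error in $B$.

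For $n\ge2$, put $f=\lceil n/5\rceil$ and call $B$ **admissible** if $|B|\le n-f$. Let $\Delta(V)$ be the largest entry of $a_B(V)$ over all admissible $B$. Then
$$\Delta(V^\pi)\le\|V^*-V^\pi\|\le H\Delta(V^\pi). \tag{2}$$
The first inequality holds because $T_BV^\pi\le V^*$. The second holds because singletons are admissible, so every action has advantage at most $\Delta(V^\pi)$.

## 3 The Hub Structure of a Policy

Throughout this section, $V_0$ is the value of a policy with $\Delta(V_0)\le\alpha$, where $\alpha>0$. We consider a later policy $\pi$ with value $V\ge V_0$, and write
$$W=V-V_0,\qquad w=\max_sW(s).$$

Take an admissible block $B$ and a state $v$. Let $(R,\nu)$ come either from $\pi$ or from a policy attaining $(T_BV)(v)$. In both cases $R+\nu\cdot V\ge V(v)$, while $R+\nu\cdot V_0\le V_0(v)+\alpha$. Subtracting gives
$$\nu\cdot W\ge W(v)-\alpha. \tag{3}$$

**Definition (Hub).** A state $z$ is a *hub* of $\pi$ if
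$$W(v)\le h^\pi(v,z)W(z)+4n\alpha\qquad\text{for all }v.$$

If $w>0$, a hub $z$ satisfies
$$W(z)\ge w-4n\alpha,\qquad h^\pi(v,z)\ge\frac{W(v)-4n\alpha}{w}. \tag{4}$$

**Lemma 2.** *At most $2f-2$ states are not hubs of $\pi$.*

*Proof.* We show that every set $Z$ of $2f-1$ states contains a hub.

Follow the chain of $\pi$, with $W=0$ after it stops. A *leg* runs the chain until it stops or is in a chosen set of at least $f$ states. The set may depend on the past. By (3), a leg lowers the conditional expectation of $W$ by at most $\alpha$.

A *tour* consists of $n-f$ legs, each aimed at the states not yet visited in that tour. Unless the chain stops, a tour misses exactly $f-1$ states, so it visits at least $f$ states of $Z$. Let $q(v,z)$ be the probability that a tour from $v$ visits $z$ or stops. Then $\sum_{z\in Z}q(v,z)\ge f$ for every $v$. Hence some $z\in Z$ has $\sum_vq(v,z)\ge n/2$.

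Put $Y=\{v:q(v,z)\ge1/4\}$. From $|Y|+(n-|Y|)/4\ge n/2$ we get $|Y|\ge\lceil n/3\rceil\ge f$. So a leg may be aimed at $Y$.

Start at any $v$ and alternate a leg to $Y$ with a tour, until the chain stops or a tour visits $z$. The first such visit occurs at the end of a leg. Each repetition uses at most $n$ legs and ends the procedure with probability at least $1/4$. The expected number of legs is therefore at most $4n$. The procedure ends at $z$ with probability at most $h^\pi(v,z)$, and otherwise ends with $W=0$. Since $W(z)\ge0$, optional stopping gives the hub inequality. ∎

The next lemma turns an advantage of order $\alpha$ at a hub into a gain of order $w/n$, however large $w/\alpha$ is.

**Lemma 3.** *Suppose $w\ge8n\alpha$ and $\eta\le\alpha/72$. Let $B$ be admissible, let $G=V^{\pi,B}-V$, and let $z$ be a hub.*

1. *If $a_B(V)(z)\ge\alpha/8$, then $G(z)\ge w/(72n)$.*
2. *If $G(z)\ge w/(72n)$, then an $\eta$-solve of $B$ multiplies $w$ by at least $1+1/(192n)$.*

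*Proof.* Let $(R,\nu)$ attain $(T_BV)(z)$. Since $V^{\pi,B}(z)\ge R+\nu\cdot V^{\pi,B}$, we have
$$G(z)\ge a_B(V)(z)+\nu\cdot G.$$
Lemma 1, (3) and (4) give
$$\nu\cdot G\ \ge\ G(z)\,\frac{\nu\cdot W-4n\alpha}{w}\ \ge\ G(z)\Big(1-\frac{9n\alpha}{w}\Big).$$
Hence $9n\alpha\,G(z)/w\ge a_B(V)(z)$, which proves the first part.

For the second part, take $v$ with $W(v)=w$. By (4), $h^\pi(v,z)\ge1/2$, so $G(v)\ge w/(144n)$. An $\eta$-solve loses at most $\eta\le w/(576n)$ of this gain. ∎

## 4 A Quasi-Polynomial Order of Updates

We work in phases, each of which halves a bound $\alpha$ on $\Delta(V^\pi)$. The vector $W$, its maximum $w$ and the hubs always refer to the current policy and to the value $V_0$ at the start of the phase.

> **Algorithm 1** (recursive order of updates)
>
> **Input:** an MDP, a policy $\pi$ with $\|V^*-V^\pi\|\le1$, and $\varepsilon\in(0,1)$.
>
> 1. If $n=1$, update the state and return.
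> 2. Set $\alpha=1$ and $\eta=\varepsilon/(72H)$.
> 3. If $\alpha\le\varepsilon/H$, return. Otherwise set $V_0=V^\pi$.
> 4. While $\Delta(V^\pi)>\alpha/2$, recursively $\eta$-solve the block given by the first rule that applies:
>    - **(a)** If $w<8n\alpha$, take an admissible block with advantage above $\alpha/2$ at some state.
>    - **(b)** If an admissible block has advantage at least $\alpha/8$ at a hub, take that block.
>    - **(c)** Take the set of states that are not hubs.
> 5. Halve $\alpha$ and go to step 3.

Solving an empty block does nothing. Since $4f-4\le n-f$, the union of any two sets of at most $2f-2$ states is admissible. By Lemma 2, this includes the block in rule (c).

### 4.1 Theoretical Guarantees

The difficulty is that advantages may occur only at states that are not hubs, and that improving those states changes the set of hubs. We first show that this cannot happen twice in a row without progress.

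**Lemma 4.** *A step of type (c) multiplies $w$ by at least $1+1/(192n)$, or ends the phase, or is followed by a step of type (b).*

*Proof.* Let $\pi$, $V$ and $w$ refer to the moment before the step, and let $D$ be the set of non-hubs. Put $U=V^{\pi,D}$ and $G=U-V$. Let $g$ be the maximum of $G$ over the hubs of $\pi$. If $g\ge w/(72n)$, Lemma 3 gives the first alternative. So assume $g<w/(72n)$.

By (4), any two hubs satisfy $h^\pi(z,z')\ge1-8n\alpha/w$. Lemma 1 then gives
$$G(z)\ge g-\alpha/9\qquad\text{for every hub $z$ of $\pi$.} \tag{5}$$

Let $\pi_1$ be the policy after the step. Its value satisfies $U-\eta\le V_1\le U$. Suppose that the phase continues and the next step is not of type (b). Some admissible $B$ has $\max a_B(V_1)>\alpha/2$. The set
$$C=\{s:a_B(V_1)(s)>\alpha/4\}$$
contains no hub of $\pi_1$, since otherwise rule (b) would apply. Thus $|C|\le2f-2$, and $C\cup D$ is admissible. By Lemma 1, $\max a_C(V_1)>\alpha/4$. Therefore
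$$\max a_C(U)>\alpha/4-\eta>0 .$$

This maximum is attained at a hub of $\pi$. To see this, note that $T_{C\cap D}$ fixes both $U$ and $T_CU$. By (1), their difference $a_C(U)$ attains its maximum outside $C\cap D$. It vanishes outside $C$, so the maximum is attained at some $z\in C\setminus D$.

All states outside $C\cup D$ are hubs of $\pi$, so $U\le V+g$ there. We now use (1), the first part of Lemma 1 at the policy value $U$, and (5):
$$a_{C\cup D}(V)(z)\ \ge\ a_{C\cup D}(U)(z)+G(z)-g\ >\ \frac\alpha4-\frac\alpha{72}-\frac\alpha9\ =\ \frac\alpha8 .$$
Hence rule (b) applied at $\pi$, contradicting the choice of rule (c). ∎

**Theorem 1.** *Consider an MDP with $n\ge2$ states and compact action sets. For every policy $\pi$ and every $\varepsilon\in(0,1)$, some sequence of at most*
$$\big(n\log_2(2H/\varepsilon)\big)^{O(\log n)}$$
*GPI updates leads to a policy $\pi'$ with $\|V^*-V^{\pi'}\|\le\varepsilon\|V^*-V^\pi\|$. The implied constant is absolute.*

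*Proof.* If $\pi$ is not optimal, scale the rewards so that $\|V^*-V^\pi\|=1$, and run Algorithm 1. Values never decrease, so every recursive call starts with error at most $1$. By (2), the first phase starts with $\Delta(V_0)\le\alpha$, and step 4 ensures this for later phases. The final error is at most $\varepsilon$, again by (2). Every phase has $\eta\le\alpha/72$.

Consider one phase. A step of type (a) raises $\sum_sW(s)$ by at least $\alpha/2-\eta\ge\alpha/4$. It occurs only while this sum is below $8n^2\alpha$, so there are $O(n^2)$ such steps. Afterwards, Lemmas 3 and 4 show that any two consecutive steps end the phase or multiply $w$ by at least $1+1/(192n)$. By (2), $w\le H\alpha$. Thus the phase has $O(n^2+n\log H)$ steps.

Put $L=\log_2(2H/\varepsilon)$. There are at most $L$ phases. The largest number $N(n,\varepsilon)$ of updates on at most $n$ states therefore satisfies $N(1,\varepsilon)\le1$ and
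$$N(n,\varepsilon)\le O(n^2L^2)\cdot N\big(\lfloor4n/5\rfloor,\ \varepsilon/(72H)\big).$$
The recursion has depth $O(\log n)$. Each level adds $\log_2(72H)$ to $L$, so every level contributes a factor $(nL)^{O(1)}$. ∎

**Corollary 1.** *Suppose that $\gamma$ and each individual action have encoding length at most $L_0$. Then some sequence of $(nL_0)^{O(\log n)}$ GPI updates reaches an exactly optimal policy, whatever the number of actions.*

*Proof.* By Cramer's rule, all policy values have encoding length $(nL_0)^{O(1)}$. So the initial error is at most $2^{(nL_0)^{O(1)}}$, and every nonzero error is at least $2^{-(nL_0)^{O(1)}}$. Apply Theorem 1. ∎

### 4.2 Finite Action Sets and Stochastic Games

Counting actions removes the discount factor from the bound. In a turn-based stochastic game, each state belongs to Max or to Min. A GPI update maximizes or minimizes the value of its state while all other actions are fixed.

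**Theorem 2.** *Suppose there are $m$ state-action pairs and at most $k$ actions per state, and let*
$$K=\min\left\{\,m\binom{n+\lfloor\log_2m\rfloor}{n},\ \binom{n+k-1}{n}\right\}.$$
*From any policy of an MDP, some sequence of fewer than $K$ GPI updates reaches an optimal policy. From any pair of strategies of a discounted turn-based stochastic game, some sequence of fewer than $K^2$ GPI updates reaches an optimal pair.*

*Proof.* Put $J(\pi)=\sum_sV^\pi(s)$. We choose a state that has an action of positive advantage, and we let an adversary install any such action. We use only two facts. Every such switch strictly increases $J$. Also, under any restriction of the action sets, a policy with no such switch maximizes $J$.

Let $g(n,m)$ be the number of switches needed when at most $n$ states are unfrozen and they have at most $m$ actions in total. Define the *cap* of an action as the largest $J$ of a policy that uses it. Call the half of these actions with the smallest caps, rounded down, *low*, and call the others *high*. We proceed in three stages.

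1. If all unfrozen states use low actions, play as if the high actions were deleted, and make one more switch if necessary. Within $g(n,\lfloor m/2\rfloor)+1$ switches, the policy is optimal or uses a high action $a$.
2. Freeze $a$ and optimize the other states in $g(n-1,m)$ switches. Now $J$ equals the cap of $a$.
3. If the policy is not optimal, make one more switch. From then on only actions with a larger cap than $a$ can occur, and there are at most $\lfloor m/2\rfloor$ of them.

Hence $u=g+1$ satisfies
$$u(n,m)\le u(n-1,m)+2u(n,\lfloor m/2\rfloor),\qquad u(0,m)=u(n,1)=1 .$$
Induction gives $u(n,m)\le2^j\binom{n+j}{n}$ with $j=\lfloor\log_2m\rfloor$.

For the second bound, fix an optimal policy $\tau$. If an unfrozen state uses its action from $\tau$, freeze it. Otherwise play as if the actions of $\tau$ were deleted, as in stage 1, until the policy is optimal or one of them is installed. The corresponding function satisfies $u(n,k)\le u(n-1,k)+u(n,k-1)$ with $u(0,k)=u(n,1)=1$. So $u(n,k)\le\binom{n+k-1}{n}$.

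In a game, evaluate each strategy of Max against a best response of Min. The two facts then hold for Max, with advantages taken at these values; this is the strategy improvement theorem [8]. Before each update of Max, and once at the end, bring Min to a best response. This is an MDP and takes fewer than $K$ updates. A GPI update at an improvable state of Max then installs an action of positive advantage. Thus Max makes at most $K-1$ updates, and the total is at most $(K-1)+K(K-1)<K^2$. ∎

## 5 A Lower Bound for All Sweeps

The orders above leave some states untouched for long periods. We now show that this is necessary.

**Theorem 3.** *For every $\ell\ge1$ there are a discounted MDP and an initial policy such that every sequence of sweeps that reaches an optimal policy has length at least $2^\ell-1$. The MDP has $\ell(8\ell+3)$ states, at most $8\ell+1$ actions per state, and encoding length polynomial in $\ell$.*

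The MDP is a binary counter. A bit can change only after a group of states, called a gate, has climbed a ladder of actions. The climbing speed is almost independent of the order within sweeps, and each change of a bit resets the ladders.

*Proof.* We first work without discounting. Set
$$q=4\ell+1,\quad d_i=4(\ell+1-i),\quad \rho=2^{-\ell-3},\quad \xi=\frac\rho8,\quad \theta=\frac1{16q},\quad \delta=\frac{\xi\rho\,\theta^q}{q^2}.$$

**Construction.** Bit $i\in\{1,\dots,\ell\}$ has a *selector* state $x_i$ and two *gates* $(i,+)$ and $(i,-)$ of $q$ states each.

We define lotteries $Y_i^\pm$, and use the same symbols for their values. The lotteries $Y_0^+$ and $Y_0^-$ stop with rewards $1$ and $0$. For $i\ge1$, the lottery $Y_i^+$ moves to $x_i$, and $Y_i^-$ is the fair mixture of $Y_{i-1}^+$ and $Y_{i-1}^-$.

The selector $x_i$ chooses a sign $\sigma_i$, receives reward $-\rho$, and moves to a uniformly random state of gate $(i,\sigma_i)$.

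An action in gate $(i,\sigma)$ exits with some probability $p$, and otherwise moves to a uniformly random state of the same gate. There are two kinds:

- *Rung $j$ of color $c$*, for $1\le j\le d_i$ and $c\in\{+,-\}$, has $p=\theta^j$. On exit it earns $j\delta$. It then moves to $x_i$ with probability $1-2\xi$, plays $Y_\ell^c$ with probability $\xi$, and otherwise stops.
- The *final* action has $p=\delta\theta^{q+2}$. On exit it plays $Y_{i-1}^\sigma$, the *target* of the gate.

Every policy stops almost surely. If state $s$ of a gate has exit probability $p_s$ and exit value $E_s$, then the mean value of the gate is
$$M=\sum_sp_sE_s\Big/\sum_sp_s .\tag{6}$$

**The counter.** A gate is *closed* if all its states use the final action. A policy is *regular* if every selector points to a closed gate. For a regular policy, all $Y_i^\pm$ lie in $[-1,1]$ and
$$Y_i^+-Y_i^-=\tfrac12\sigma_i\,(Y_{i-1}^+-Y_{i-1}^-)-\rho .$$
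So this difference is within $2\rho$ of $2^{-i}\sigma_1\cdots\sigma_i$, and its absolute value is at least $6\rho$.

Call bit $i$ *wrong* if $\sigma_1\cdots\sigma_i=-1$, and *right* otherwise. A bit is wrong exactly when its unused gate has the larger target. Switching $x_i$ reverses the status of all bits from $i$ to $\ell$.

Every rung of bit $i$ has exit value within $3\xi+q\delta\le\rho/2$ of $V(x_i)$. The used gate has value $V(x_i)+\rho$ at all its states, so they never switch. The target of the unused gate lies above all rung exit values if the bit is wrong, and below all of them if it is right.

In a gate that is not closed, the final actions carry at most a fraction $q\delta\theta^3$ of the weight in (6). Exit values differ by at most $3$, so omitting these actions changes $M$ by at most $\kappa=3q\delta\theta^3$. Such a gate therefore has $M<V(x_i)+\rho$. It follows that an updated selector switches exactly when its bit is wrong and its unused gate is closed. In particular, updates preserve regularity.

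**Updates in an unused gate.** Call the color $c$ with the larger $Y_\ell^c$ *fresh*, and the other *stale*. Every selector switch exchanges the two.

Fix the unused gate of bit $i$ and write $d=d_i$. No outside state leads into it, so its exit values do not depend on its actions. An update in it therefore maximizes (6). For some $e$, fresh rung $j$ has exit value $e+j\delta$ and stale rung $j$ has exit value $e-\Gamma+j\delta$, where $\Gamma\ge6\xi\rho$.

Give a state *index* $0$ on a stale rung, $j$ on fresh rung $j$, and $d+1$ on the final action. Put $t=d+1$ if the bit is wrong and $t=d$ if it is right. Let $\mu$ be the smallest index among the *other* states of the gate. We claim that the best action is unique, and that
$$\text{the updated state receives index }\min(\mu+1,\,t). \tag{7}$$

*Case $\mu=0$.* Omit the final actions and the terms $j\delta$. Let $P\le(q-1)\theta$ be the weight of the other states, and let $P_0\in[\theta^d,P]$ be its stale part. Fresh rung $1$ gives the mean $e-\Gamma P_0/(P+\theta)$. Every other action gives at most $e-\Gamma P_0/(P+\theta^2)$. The difference is at least
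$$\frac{\Gamma\theta^d}{2q^2\theta}\ge6q\delta .$$
This exceeds $d\delta+2\kappa$, the largest possible effect of the omissions.

*Case $1\le\mu<d$.* Omit the final actions. The other states have weight $P\in[\theta^\mu,q\theta^\mu]$ and a weighted mean $\bar E$ between $e+\mu\delta$ and $e+(\mu+\frac1{16})\delta$. An action with exit probability $p$ and exit value $E$ raises this mean by $p(E-\bar E)/(P+p)$.

Put $y=\theta^{\mu+1}\delta/P\ge\theta\delta/q$. Fresh rung $\mu+1$ raises the mean by at least $3y/4$. Fresh rung $\mu+j$ with $j\ge2$ raises it by at most $j\theta^{j-1}y\le y/4$. No other action raises it. Since $y/2>2\kappa$, rung $\mu+1$ is best.

*Case $\mu\ge d$.* The other states use fresh rung $d$ or the final action, so their weighted mean lies between $e+d\delta$ and the target. If the bit is wrong, the final action is therefore strictly best. If the bit is right, fresh rung $d$ is strictly better than the final action and gives $M\ge e+d\delta-\kappa$. Any other rung carries at least $1/q$ of the weight and gives $M\le e+d\delta-\delta/q$, which is smaller. This proves (7).

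**Speed of a gate.** Suppose all indices in an unused gate start at $0$. By (7), the smallest index never decreases, and every complete sweep raises it until it equals $t$.

While the smallest index is $\lambda$, all indices lie in $\{\lambda,\lambda+1\}$. When it first becomes $\lambda$, at least $q-1$ states have that index. Hence reaching smallest index $\lambda$ takes at least $\lambda(q-1)$ updates in the gate. No final action appears before the smallest index reaches $d$.

**Counting sweeps.** Start from a regular policy with all bits wrong and all states of unused gates on stale rungs. An *epoch* lasts until the next selector switch. We show by induction that at the start of each epoch, every unused gate either has all indices $0$, or is closed and belongs to a right bit.

Let $i$ be the largest wrong bit. Unless the epoch ends earlier, its unused gate closes within $d_i+1$ complete sweeps, and $x_i$ switches by the end of the next sweep. So the epoch meets at most $d_i+3$ sweeps, and each gate receives at most $(d_i+3)q$ updates.

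If $i'<i$ is wrong, then $d_i+4\le d_{i'}<q$, and so
$$d_{i'}(q-1)\ge(d_i+4)(q-1)>(d_i+3)q .$$
No final action appears in its unused gate. The epoch therefore ends with the switch of $x_i$.

Closing the gate of bit $i$ takes at least $5(q-1)>2q$ updates in that gate, so the epoch contains a complete sweep. By (7), all states of the other unused gates end the epoch on fresh rungs. These rungs become stale when $x_i$ switches. The gate that $x_i$ abandons is closed and belongs to a right bit. This completes the induction.

Each epoch makes the largest wrong bit right and all later bits wrong. This is a binary countdown with $2^\ell-1$ epochs. Each contains a complete sweep and ends with a strict improvement.

**Discounting.** As in [9], multiply all transition probabilities by $\gamma$. Policy values become rational functions of $\gamma$ of polynomial degree and coefficient length, with no pole at $1$. Hence some $\gamma=1-2^{-\operatorname{poly}(\ell)}$ preserves all strict inequalities between them. Every update above had a unique best action, so all runs are unchanged. ∎

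## 6 Conclusions and Future Work

The freedom to skip states changes the worst-case behavior of geometric policy iteration. With sweeps, the best order can need $2^{\Omega(\sqrt n)}$ updates. Without them, a quasi-polynomial number always suffices, even for infinite action sets.

Two questions remain. The first is whether some order needs only $\operatorname{poly}(n,\log(H/\varepsilon))$ updates. Our proof loses a polynomial factor at each of its $O(\log n)$ levels, because it solves each block without reusing earlier work. The second is whether the bound of Theorem 1 can be attained by a simple rule. Hubs are easy to compute from the current policy, but Algorithm 1 searches over all admissible blocks.
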